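# Estimating the Spectrum of a Large Covariance Matrix: A Short Proof of Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Kammoun and Najim proposed an estimator of the eigenvalues and multiplicities of a covariance matrix whose dimension is comparable to the sample size. They proved that it is strongly consistent without any separability condition, and asymptotically normal for complex Gaussian data. This paper gives a short proof of both statements under the same assumptions.

The proof rests on an exact identity for the estimation error. Its terms vanish in the limit by a leave-one-out estimate, and their fluctuations follow from one Gaussian integration by parts. No limit theorem for the sample spectrum is needed beyond the boundedness of its largest eigenvalue. The asymptotic covariance comes out as an explicit polynomial in the population moments.

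## I. Introduction

Principal component analysis, array processing and many detection procedures require the eigenvalues of a covariance matrix that is known only through samples. When the dimension $N$ is of the same order as the number $M$ of samples, the sample eigenvalues spread around the true ones and no longer estimate them consistently.

We work with the following model. The $N\times N$ population covariance matrix $R$ has a known number $L$ of distinct eigenvalues $\rho_i$, with unknown multiplicities $N_i$. The $N\times M$ matrix $X$ has i.i.d. entries. The $\rho_i$ and the proportions $N_i/N$ are to be recovered from
$$S=\frac1M R^{1/2}XX^HR^{1/2}.$$

Mestre's estimator [2] applies when the multiplicities are known and the sample spectrum splits into $L$ clusters. Moment methods avoid both restrictions. They were developed by Rao, Mingo, Speicher and Edelman [3] and by Bai, Chen and Yao [4]. Yao, Kammoun and Najim [1] estimate the moments of $R$ by contour integrals and then solve for the parameters. They prove existence, uniqueness and strong consistency [1, Theorem 4], together with a central limit theorem [1, Theorem 6]. Later work treats local moments [5], general spectral statistics [6] and mixed models [7]. Kong and Valiant [8] bound the variance of a different, unbiased moment estimator by a combinatorial argument.

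The arguments in [1], [3]–[7] first obtain or quote limit theorems for the sample spectrum and then transfer them to the estimator. In [1], these are the Marčenko–Pastur theorem in Silverstein's form [9] and the Bai–Silverstein functional central limit theorem [10]. The latter carries most of the difficulty: it requires a martingale central limit theorem, a tightness argument and a separate analysis of the bias.

Here we reprove both theorems of [1] without that first stage. The estimate of $\frac1N\operatorname{Tr}R^k$ equals $\frac1N\operatorname{Tr}T_k$ for a polynomial $T_k$ in $S$. We write $T_k-R^k$ exactly as a combination of matrices that, in the Gaussian case, have mean zero and obey a simple integration by parts formula. This formula gives the centering, the normality and the covariance together.

The tools are classical.

- The link between free cumulants of the sample and moments of $R$ comes from free probability [3], [12].
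- The polynomials $U_k$ below are Anshelevich's free Appell polynomials [13], with shifted index.
- The leave-one-out step is standard [11], and so is the use of bounded differences [17].
- The integration by parts is of Stein–Haff type [14]. Turning it into a differential equation for a characteristic function follows Lytova and Pastur [15].
- The logarithm in the covariance is related to the second-order $R$-transform of [16].
- The passage from moments to parameters uses the inverse function theorem, as in [1], [4], [5].

The contribution of this paper is to apply these tools directly to the estimation error, through Lemma 1.

Section II fixes the assumptions and defines the estimator. Section III proves consistency and Section IV the central limit theorem. Section V gives examples and Section VI a discussion. Two calculations are placed in the appendices.

## II. Main assumptions and background

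### A. Notations

We write $\mathbf i=\sqrt{-1}$, $\|\cdot\|$ for the operator norm, and $[u^k]F$ for the coefficient of $u^k$ in a series $F$. Dependence on $N$ is left implicit. Traces are normalized by the sample size:
$$\tau(A)=\frac1M\operatorname{Tr}A .$$
If $x_j$ is the $j$th column of $X$, we put $y_j=M^{-1/2}R^{1/2}x_j$, so that $S=\sum_{j=1}^M y_jy_j^H$. The sample moments are $\alpha_0=1$ and $\alpha_i=\tau(S^i)$ for $i\ge1$. They satisfy $|\alpha_i|\le\|S\|^i$.

### B. Main assumptions

**Assumption 1.** $R$ is Hermitian, with fixed eigenvalues $0<\rho_1<\dots<\rho_L$ of multiplicities $N_1,\dots,N_L$.

**Assumption 2.** As $N\to\infty$, $N/M\to c\in(0,\infty)$ and $N_i/N\to c_i>0$.

**Assumption 3.** The entries of $X$ are i.i.d. complex variables with $\mathbb EX_{11}=0$, $\mathbb E|X_{11}|^2=1$ and $\mathbb E|X_{11}|^4<\infty$. As usual for almost sure statements, $X$ is the upper left corner of one infinite array.

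**Assumption 3b.** The entries of $X$ are i.i.d. standard complex Gaussian variables.

The population moments and their limits are
$$\gamma_k=\frac1N\operatorname{Tr}R^k,\qquad \psi_k=\sum_{i=1}^Lc_i\rho_i^k .$$

### C. Background

We use three standard facts.

**(F1) Norm bound.** Under Assumptions 1–3, $\sup_N\|S\|<\infty$ almost surely [18]. Under Assumption 3b, also $\sup_N\mathbb E\|S\|^p<\infty$ for every $p$ [19]. These references bound $\|X\|/\sqrt M$ for real matrices, and apply to the real and imaginary parts of $X$.

**(F2) Bounded differences** [20]. Suppose a real function $F$ of $M$ independent vectors changes by at most $\delta$ when one vector is changed. Then $\mathbb P(|F-\mathbb EF|\ge\varepsilon)\le2e^{-2\varepsilon^2/(M\delta^2)}$.

**(F3) Gaussian integration by parts.** Let $y$ be a centered circular complex Gaussian vector with covariance $C$. Let $\phi(y)$ be a smooth row vector that grows at most polynomially, as do its first derivatives. Then $\mathbb E[\phi y]=\mathbb E\operatorname{Tr}(BC)$, where $B_{qp}=\partial\phi_p/\partial\bar y_q$.

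To define the estimator, let
$$Q(z)=(zI-S)^{-1},\qquad g(z)=\frac{1+\tau(SQ(z))}{z}=\sum_{i\ge0}\alpha_iz^{-i-1}.$$
Then $\hat m=-g$ is the Stieltjes transform of the spectral distribution of $\frac1MX^HRX$. The moment estimates of [1] are $\hat\gamma_0=1$ and
$$\hat\gamma_k=\frac{(-1)^kM}{2\pi\mathbf iN}\oint\frac{z\,\hat m'(z)}{\hat m(z)^k}\,dz,\qquad k\ge1, \tag{1}$$
where the counterclockwise contour surrounds all the poles.

**Remark 1.** For $k\ge2$, integration by parts turns the integral in (1) into $\frac1{k-1}\oint \hat m^{1-k}\,dz$. This is the form derived in Appendix A of [1] and used in its central limit theorem. Lemma 1 of [1] misprints $k-1$ as $k$. The choice of contour is discussed in Appendix B below.

Near infinity $g$ has an inverse function
$$K(u)=\frac1u+\sum_{k\ge1}\kappa_ku^{k-1}.$$
By inversion of power series, the coefficients of $K$ and of $1/K$ are real polynomials in the $\alpha_i$, and these polynomials do not depend on $N$. The $\kappa_k$ are known as the free cumulants. The substitution $z=K(u)$ reverses orientation and turns (1) into
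$$\hat\gamma_k=\frac MN\,\kappa_k. \tag{2}$$

## III. Estimation of the eigenvalues

Define matrices $U_k$, $T_k$, $D_b$ and scalars $p_{n,b}$ by
$$U(u)=Q(K(u))=\sum_{k\ge1}U_ku^k,\qquad T_k=SU_k,\qquad p_{n,b}=[u^n]K(u)^{-b},$$
$$D(z)=SQ(z)-zg(z)RQ(z)=\sum_{b\ge1}D_bz^{-b}.$$
The $p_{n,b}$ are fixed polynomials in the $\alpha_i$. Expanding the resolvent gives
$$T_n=\sum_{b=1}^np_{n,b}S^b,\qquad D_b=S^b-\sum_{i=0}^{b-1}\alpha_iRS^{b-1-i}. \tag{3}$$

**Lemma 1.** *For every $k\ge1$, we have $\kappa_k=\tau(T_k)$, hence $\hat\gamma_k=\frac1N\operatorname{Tr}T_k$, and*
$$T_k-R^k=\sum_{a=0}^{k-1}\sum_{b=1}^{k-a}p_{k-a,b}\,R^aD_b. \tag{4}$$

*Proof.* The equation $g(K(u))=u$ reads $uK=1+\tau(SU)$, which gives $\kappa_k=\tau(T_k)$. Since $KU=I+SU$, we have $D(K(u))=SU-uR(I+SU)$, that is,
$$(I-uR)(I+SU)=I+D(K(u)).$$
Multiply on the left by $\sum_{a\ge0}u^aR^a$ and take the coefficient of $u^k$. ∎

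**Lemma 2.** *Under Assumptions 1–3, $\tau(R^aD_b)\to0$ almost surely, for all $a\ge0$ and $b\ge1$.*

The proof is in Appendix A. By (F1), the $p_{n,b}$ are almost surely bounded. The two lemmas therefore give, almost surely,
$$\tau(R^aT_k)\to c\,\psi_{a+k}\quad(a\ge0,\ k\ge1),\qquad\text{and in particular}\quad\hat\gamma_k\to\psi_k. \tag{5}$$

**Theorem 1** ([1, Theorem 4]). *Under Assumptions 1–3, almost surely for all large $N$, the system*
$$\sum_{i=1}^Lw_ir_i^k=\hat\gamma_k,\qquad0\le k\le2L-1, \tag{6}$$
*has exactly one real solution $(w,r)=(\hat c,\hat\rho)$ with $\hat\rho_1\le\dots\le\hat\rho_L$. Moreover, $\hat c_i\to c_i$ and $\hat\rho_i\to\rho_i$ almost surely.*

*Proof.* Let $f(w,r)\in\mathbb R^{2L}$ be the left side of (6). Its Jacobian at $(c_1,\dots,c_L,\rho_1,\dots,\rho_L)$ is the matrix $J$ with rows
$$\big(\rho_1^k,\dots,\rho_L^k,\ kc_1\rho_1^{k-1},\dots,kc_L\rho_L^{k-1}\big),\qquad0\le k\le2L-1.$$

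*1) Existence and consistency.* A linear relation among these rows is a polynomial of degree less than $2L$ with a double root at each $\rho_i$, so it is trivial. Hence $J$ is invertible, and $f$ has a smooth local inverse near $(\psi_0,\dots,\psi_{2L-1})$. By (5), $(\hat c,\hat\rho)=f^{-1}(\hat\gamma)$ is eventually defined and converges to the true parameters. In particular, the $\hat c_i$ are eventually positive and the $\hat\rho_i$ strictly increasing.

*2) Uniqueness.* Let $(w,r)$ be any real solution. The signed measure $\sum_iw_i\delta_{r_i}-\sum_i\hat c_i\delta_{\hat\rho_i}$ has at most $2L$ atoms and annihilates all polynomials of degree less than $2L$. By Lagrange interpolation it is zero. Since $\sum_i\hat c_i\delta_{\hat\rho_i}$ has exactly $L$ atoms, $(w,r)$ equals $(\hat c,\hat\rho)$ up to ordering. ∎

## IV. Fluctuations of the estimator

Let
$$\Psi(u,v)=c\sum_{i,j\ge1}\psi_{i+j}u^iv^j,\qquad V_{k\ell}=\frac{k\ell}{c^2}\,[u^kv^\ell]\log\frac1{1-\Psi(u,v)}. \tag{7}$$
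Appendix B shows that $V_{k\ell}$ equals the double contour integral that defines it in [1].

**Theorem 2** ([1, Theorem 6]). *Under Assumptions 1, 2 and 3b,*
$$M\Big(\hat c_1-\frac{N_1}N,\dots,\hat c_L-\frac{N_L}N,\ \hat\rho_1-\rho_1,\dots,\hat\rho_L-\rho_L\Big)\xrightarrow{\ \mathcal D\ }\mathcal N_{2L}\big(0,\ J^{-1}W(J^{-1})^T\big),$$
*where $W=\begin{pmatrix}0&0\\0&V\end{pmatrix}$ and $V=(V_{k\ell})_{1\le k,\ell\le2L-1}$.*

*Proof.* Put $\Delta_k=N(\hat\gamma_k-\gamma_k)=\operatorname{Tr}(T_k-R^k)$. Fix real numbers $\lambda_1,\dots,\lambda_{2L-1}$, and let
$$Z=\sum_k\lambda_k\Delta_k,\qquad\varphi_N(t)=\mathbb Ee^{\mathbf itZ}.$$
We derive a differential equation for $\varphi_N$, identify the limit of its coefficient, and then pass to the parameters.

### A. Fluctuations of the moments

For a smooth function $F$ of finitely many $\alpha_i$, set
$$\nabla F=\frac1M\sum_{i\ge1}i\,\frac{\partial F}{\partial\alpha_i}\,S^{i-1},\qquad\text{so that}\quad dF=\operatorname{Tr}(\nabla F\,dS).$$
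If $F$ and its first derivatives grow at most polynomially, then
$$\mathbb E\big[F\operatorname{Tr}(R^aD_b)\big]=\mathbb E\,\tau\big(R^{a+1}\,\nabla F\,S^b\big). \tag{8}$$

To see this, write $F\operatorname{Tr}(R^aS^b)=\sum_j\phi_jy_j$ with $\phi_j=F\,y_j^HS^{b-1}R^a$. Apply (F3) to $y_j$, whose covariance is $R/M$. The derivative of $S$ with respect to the conjugate of the $q$th coordinate of $y_j$ is $y_je_q^T$, where $e_q$ is the $q$th basis vector. The matrix in (F3) is therefore
$$B_j=\Big(FS^{b-1}+F\sum_{i=1}^{b-1}(y_j^HS^{i-1}y_j)\,S^{b-1-i}+\nabla F\,y_jy_j^HS^{b-1}\Big)R^a.$$
Summing over $j$ gives
$$\frac1M\sum_jB_j=\Big(F\sum_{i=0}^{b-1}\alpha_iS^{b-1-i}+\frac1M\nabla F\,S^b\Big)R^a.$$
Multiplying by $R$ and taking the expected trace yields (8), in view of (3).

Now expand $\Delta_k$ by (4), and apply (8) to each term with $F=p_{k-a,b}\,e^{\mathbf itZ}$. The terms in which $\nabla$ falls on $p_{k-a,b}$ are $O(1/M)$ uniformly in $t$. This follows from (F1), because $M\|\nabla p_{k-a,b}\|$ is bounded by a fixed polynomial in $\|S\|$. In the remaining terms, the sum over $b$ is $T_{k-a}$, by (3). Hence
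$$\mathbb E\big[\Delta_ke^{\mathbf itZ}\big]=\mathbf it\sum_\ell\lambda_\ell\,\mathbb E\big[\Gamma_{k\ell}\,e^{\mathbf itZ}\big]+O(1/M),\qquad \Gamma_{k\ell}=\sum_{a=0}^{k-1}\tau\big(R^{a+1}\,\nabla\Delta_\ell\,T_{k-a}\big). \tag{9}$$

### B. Computation of the variance

For fixed $z$ we have $dg(z)=\tau(Q(z)^2\,dS)$. Differentiating $g(K(v))=v$ in $v$ and in $S$ gives
$$g'(K)K'=1,\qquad g'(K)\,dK+\tau(U^2\,dS)=0.$$
Therefore $dK(v)=-K'(v)\,\tau(U(v)^2dS)=\tau(U'(v)\,dS)$. The coefficient of $v^{\ell-1}$ shows that $\nabla\Delta_\ell=M\nabla\kappa_\ell=\ell U_\ell$. Consequently
$$\Gamma_{k\ell}=\ell\,[u^kv^\ell]\ \tau\big(R(I-uR)^{-1}SU(u)U(v)\big).$$

Multiply the resolvent identity $U(u)-U(v)=(K(v)-K(u))\,U(u)U(v)$ by $uvS/(u-v)$. The result is
$$\sum_{i,j\ge1}T_{i+j-1}u^iv^j=\Big(1-\sum_{i,j\ge1}\kappa_{i+j}u^iv^j\Big)\,SU(u)U(v).$$
It follows that
$$\Gamma_{k\ell}=\ell\,[u^kv^\ell]\ \frac{\sum_{a\ge0}\sum_{i,j\ge1}\tau(R^{a+1}T_{i+j-1})\,u^{a+i}v^j}{1-\sum_{i,j\ge1}\kappa_{i+j}u^iv^j}.$$

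The right side is a polynomial in finitely many of the traces in (5). Coefficient by coefficient, the denominator tends to $1-\Psi$. The numerator tends to $u\,\partial_u\Psi$, since each $n\ge1$ has $n$ representations as $a+i$. Thus, almost surely,
$$\Gamma_{k\ell}\to\ell\,[u^kv^\ell]\frac{u\,\partial_u\Psi}{1-\Psi}=c^2V_{k\ell}. \tag{10}$$
Since $|\Gamma_{k\ell}|$ is bounded by a fixed polynomial in $\|S\|$, (F1) shows that (10) also holds in $L^1$.

### C. Fluctuations of the eigenvalue estimates

Let $\sigma^2=c^2\sum_{k,\ell}\lambda_k\lambda_\ell V_{k\ell}$. By (9) and (10),
$$\varphi_N'(t)=\mathbf i\,\mathbb E\big[Ze^{\mathbf itZ}\big]=-\sigma^2t\,\varphi_N(t)+o(1),$$
uniformly for $t$ in bounded sets. Integrating the derivative of $e^{\sigma^2t^2/2}\varphi_N(t)$ from $0$ gives $\varphi_N(t)\to e^{-\sigma^2t^2/2}$. The $\lambda_k$ are arbitrary, $M/N\to1/c$, and $\hat\gamma_0=\gamma_0$. Hence
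$$M(\hat\gamma_k-\gamma_k)_{0\le k\le2L-1}\xrightarrow{\ \mathcal D\ }\mathcal N_{2L}(0,W).$$

For large $N$ we have $f^{-1}(\gamma)=(N_1/N,\dots,N_L/N,\rho_1,\dots,\rho_L)$. Both $\hat\gamma$ and $\gamma$ tend to $\psi$. Integrating the derivative of $f^{-1}$ along the segment between them gives, almost surely,
$$f^{-1}(\hat\gamma)-f^{-1}(\gamma)=\big(J^{-1}+o(1)\big)(\hat\gamma-\gamma).$$
Slutsky's lemma completes the proof. ∎

## V. Examples

The identity $uK\,SU=uS(I+SU)$ gives a recursion that computes the estimates without contour integration:
$$T_1=S,\qquad T_{k+1}=ST_k-\sum_{j=1}^k\tau(T_j)\,T_{k+1-j}.$$
For $L=2$, the three estimates needed are
$$\hat\gamma_1=\tfrac MN\alpha_1,\qquad\hat\gamma_2=\tfrac MN(\alpha_2-\alpha_1^2),\qquad\hat\gamma_3=\tfrac MN(\alpha_3-3\alpha_1\alpha_2+2\alpha_1^3).$$
By (7), their asymptotic covariance matrix is
$$V=\frac1c\begin{pmatrix}\psi_2&2\psi_3&3\psi_4\\ 2\psi_3&4\psi_4+2c\psi_2^2&6\psi_5+6c\psi_2\psi_3\\ 3\psi_4&6\psi_5+6c\psi_2\psi_3&9\psi_6+9c(\psi_2\psi_4+\psi_3^2)+3c^2\psi_2^3\end{pmatrix}.$$
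The first entry agrees with the exact formula $\operatorname{Var}(M\hat\gamma_1)=\frac MN\gamma_2$.

## VI. Discussion

The argument is short because identity (4) is already centered at the population moment. There is no deterministic equivalent to construct and no bias to estimate. Only finitely many polynomial statistics occur, so no tightness argument is needed. The clusters of the sample spectrum play no role.

The finiteness of the spectrum of $R$ is used only to recover the parameters from the moments. The limit theorems for the $\hat\gamma_k$ hold, with the same proofs, for any bounded sequence of covariance matrices whose moments converge. As in [1], the central limit theorem is restricted to complex Gaussian data. Other distributions would add correction terms to (8).

## Appendix A. Proof of Lemma 2

Let $d(z)=\tau(R^aD(z))$, and fix $z\notin\mathbb R$. The implied constants below do not depend on $N$ or $j$.

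Let $Q_j=(zI-S+y_jy_j^H)^{-1}$, which is independent of $y_j$. Both $Q$ and $Q_j$ have norm at most $1/|\Im z|$. Their difference $Q-Q_j=Qy_jy_j^HQ_j$ has rank at most one, so for every matrix $A$,
$$|\tau((Q-Q_j)A)|\le\frac{2\|A\|}{M|\Im z|}. \tag{11}$$

*1) The mean.* Put $\beta_j=1+y_j^HQy_j$. Then $y_j^HQ=\beta_j\,y_j^HQ_j$ and $\frac1M\sum_j\beta_j=zg(z)$. Hence
$$d(z)=\frac1M\sum_{j=1}^M\beta_j\Big(y_j^HQ_jR^ay_j-\tau(QR^{a+1})\Big). \tag{12}$$
For a deterministic matrix $B$, expanding the square gives
$$\mathbb E\big|x_j^HBx_j-\operatorname{Tr}B\big|^2\le2\,\mathbb E|X_{11}|^4\operatorname{Tr}BB^H.$$
Apply this conditionally on $Q_j$, with $B=\frac1MR^{1/2}Q_jR^{a+1/2}$. Together with (11), it shows that each bracket in (12) has $L^2$ norm $O(M^{-1/2})$. Also $|\beta_j|\le1+\|y_j\|^2/|\Im z|$, which is bounded in $L^2$. By Cauchy–Schwarz, $\mathbb E|d(z)|=O(M^{-1/2})$.

*2) Concentration.* Since $SQ=zQ-I$,
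$$d(z)=z\,\tau(R^aQ)-\tau(R^a)-\Big(1-\frac NM+z\,\tau(Q)\Big)\tau(R^{a+1}Q).$$
These traces are bounded. Changing $y_j$ leaves $Q_j$ fixed, so by (11) it changes $d(z)$ by $O(1/M)$. Apply (F2) to the real and imaginary parts, and then the Borel–Cantelli lemma. With step 1, this gives $d(z)\to0$ almost surely.

*3) The coefficients.* Almost surely, $d(z)\to0$ on a countable dense set of nonreal points, and $s=\sup_N\|S\|$ is finite. The functions $d$ are then holomorphic and uniformly bounded on $|z|>s+1$. By Vitali's theorem they tend to zero uniformly on $|z|=s+2$. Therefore
$$\tau(R^aD_b)=\frac1{2\pi\mathbf i}\oint_{|z|=s+2}z^{b-1}d(z)\,dz\to0.\qquad∎$$

## Appendix B. The contour integrals of [1]

This appendix matches our formulas with those of [1]. The arguments above do not depend on it.

Let $F$ be the limiting spectral distribution of $S$, and $\mathcal S$ its compact support. Let $\underline m$ be the Stieltjes transform of $(1-c)\delta_0+cF$. It is determined by the equation [9]
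$$z=K_\infty(-\underline m(z)),\qquad K_\infty(u)=\frac1u+c\sum_{i=1}^L\frac{c_i\rho_i}{1-\rho_iu}.$$
This equation shows that $\underline m$ is injective and has no zeros off $\mathcal S$.

*1) The variance.* For disjoint counterclockwise contours $\mathcal C_1,\mathcal C_2$ around $\mathcal S$, the entries of $V$ are defined in [1] as
$$-\frac{(-1)^{k+\ell}}{4\pi^2c^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}\left[\frac{\underline m'(z_1)\,\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}-\frac1{(z_1-z_2)^2}\right]\frac{dz_1\,dz_2}{\underline m(z_1)^k\,\underline m(z_2)^\ell}. \tag{13}$$
The integrand is holomorphic for distinct $z_1,z_2\notin\mathcal S$, since a simple pole of $\underline m$ at $0$ causes only a removable singularity. We may therefore enlarge the contours to large circles, the outer one first.

Substitute $z_1=K_\infty(u)$ and $z_2=K_\infty(v)$, which reverses both orientations. The bracket times $dz_1dz_2$ becomes
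$$\left[\frac1{(u-v)^2}-\frac{K_\infty'(u)K_\infty'(v)}{(K_\infty(u)-K_\infty(v))^2}\right]du\,dv=-\partial_u\partial_v\log\frac{K_\infty(v)-K_\infty(u)}{u-v}\,du\,dv.$$
The last fraction equals $(1-\Psi(u,v))/(uv)$, and $\partial_u\partial_v\log(uv)=0$. By Cauchy's formula, (13) equals
$$\frac1{c^2}\,[u^{k-1}v^{\ell-1}]\ \partial_u\partial_v\log\frac1{1-\Psi},$$
which is (7).

*2) The contour in (1).* In [1], this contour is a fixed curve around the limiting spectrum of $\frac1MX^HRX$. That spectrum depends on the unknown parameters, so we used a contour around all the poles, which can be drawn from the data.

Almost surely, the two choices give the same value for all large $N$. Indeed, there is eventually no eigenvalue on or outside the fixed curve [11, Chapters 5 and 6]. On compact parts of that region, $\hat m$ converges uniformly to $\underline m$, which does not vanish. The zeros of $\hat m$ lie in the bounded interval $[0,\sup_N\|S\|]$, so eventually they too are all inside the curve.
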